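# IDENTIFIABILITY AND ITS EXCEPTIONS IN A SYMMETRIC TWO-COMPONENT MIXTURE WITH UNEQUAL SCALES

Claude

*Autonomous unpublished manuscript*

Consider a mixture of two distributions that share an unknown symmetric shape but have distinct centres and distinct scales. Bordes, Mottelet and Vandekerkhove remarked that such a model is generally not identifiable. We ask which shapes are responsible. If the characteristic function of the shape decays faster than every power, the representation is unique, whatever the weights and the tails. Among shapes with unbounded support and finite moments of all orders, we find all the mixtures with more than one such representation. They have exactly two, one distance between centres is an integer multiple of the other, and the shapes are given by explicit infinite products. Neither result survives if only finitely many derivatives or moments are assumed. For these two classes of shapes, outside the exceptions, a minimum contrast estimator is strongly consistent. It is asymptotically normal at rate $\sqrt n$ if the shape also has either a finite mean and a positive characteristic function, or unbounded support and an exponential moment.

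## 1. Introduction

A population made of two groups with a common shape has a cumulative distribution function (c.d.f.) of the form

$$G(x)=pF(x-a)+qF\Big(\frac{x-b}{\sigma}\Big),\qquad x\in\mathbb R,\tag{1}$$

where $p=1-q$. The scale of the wider group is absorbed in $F$, so that $0<\sigma\le1$. When $F$ is known, identifiability is well understood for the usual families; see [9] and the references there. Here $F$ is only assumed to be symmetric about zero.

For $\sigma=1$, Bordes, Mottelet and Vandekerkhove [4] and Hunter, Wang and Hettmansperger [10] proved that the model is identifiable, up to labels, when $a\ne b$ and $q\notin\{0,1/2,1\}$. Butucea and Vandekerkhove [6] gave a root-$n$ estimator based on the Fourier transform. Log-concave and Pólya frequency shapes are treated in [2] and [1]. Components of different shapes, one of which is known, are treated in [3, 8]. A survey is given in [16].

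Equality of scales is a strong restriction in practice. Section 2 of [4] states, without an example, that identifiability generally fails once scale parameters are introduced. The discussion in [10] also expects a major effect, because $G$ is no longer a convolution. We know of no result that says when the failure occurs.

We show that it occurs at every value of the Euclidean parameter, but only for special shapes. It never occurs when the characteristic function of $F$ decreases rapidly, as for the normal, logistic, Student and stable laws. For laws with unbounded support and all moments finite, we list the failures completely. None of them is log-concave. These statements hold at every parameter with distinct centres and scales, and the competing shape may be any symmetric law. Rough shapes with bounded support or heavy tails produce further failures, which we illustrate but do not classify.

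The first result rests on a linear independence lemma for dilates of a rapidly decreasing function, proved by bounding a last-passage time. The second rests on the arithmetic of the real zeros of $\beta\sin t-\rho\sin\beta t$.

Section 2 states the identifiability results, and Section 3 constructs the estimators. Section 4 gives examples showing that the assumptions are needed. Proofs are in Section 5.

## 2. Identifiability

Write $\theta=(q,a,b,\sigma)$ and $\eta=b-a$, and let

$$\Theta=\{0<q<1,\ a\ne b,\ 0<\sigma<1\},\qquad \Theta_1=\{0<q<1/2,\ a\ne b,\ \sigma=1\}.$$

Let $\mathcal F$ be the set of laws symmetric about zero. We study the equation

$$pe^{iat}\phi(t)+qe^{ibt}\phi(\sigma t)=p'e^{ia't}\psi(t)+q'e^{ib't}\psi(\sigma't),\qquad t\in\mathbb R,\tag{2}$$

where $\phi$ and $\psi$ are the characteristic functions of $F,F'\in\mathcal F$. It says that $(\theta,F)$ and $(\theta',F')$ give the same $G$. By Theorem 2.1 of [4], it forces $(\theta,F)=(\theta',F')$ when $\theta,\theta'\in\Theta_1$.

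We use one or the other of the following conditions on $F$.

**C1.** For every $m$, $\phi(t)=O(|t|^{-m})$ as $|t|\to\infty$.

**C2.** $F$ has unbounded support and finite moments of all orders.

Condition C1 holds if $F$ has a smooth density whose derivatives are all integrable.

**Theorem 2.1.** *Let $\theta,\theta'\in\Theta\cup\Theta_1$ and $F,F'\in\mathcal F$ satisfy (2). If $F$ satisfies C1, then $\theta=\theta'$ and $F=F'$.*

In particular, equal weights cause no difficulty when the scales differ.

We now describe how uniqueness can fail. Let $U_N$ be uniform on $\{1-N,3-N,\dots,N-1\}$, with characteristic function $u_N(t)=\sin(Nt)/(N\sin t)$. Fix an integer $N\ge2$, a weight $q\in(0,1/N)$ and $h\ne0$, and put $\rho=(1-Nq)/(1-q)$. Suppose that

$$\phi(t)=\rho\,\psi(t)+(1-\rho)u_{N-1}(ht)\phi(\sigma t),\qquad \psi(\sigma't)=u_N(ht)\phi(\sigma t).\tag{3}$$

We have $p(1-\rho)=(N-1)q$ and $(N-1)u_{N-1}(t)+e^{iNt}=Ne^{it}u_N(t)$. Hence (2) holds with

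$$\theta=(q,a,a+Nh,\sigma),\qquad\theta'=(Nq,a,a+h,\sigma').\tag{4}$$

In words, the wide component conceals $N-1$ copies of the narrow one, and the $N$ copies together form a new symmetric component.

For $\sigma'=\sigma<1$, system (3) is solved by

$$\phi(t)=\prod_{k\ge0}\frac{(1-\rho)\,u_{N-1}(\sigma^kht)}{1-\rho\,u_N(\sigma^{k-1}ht)},\qquad\psi(t)=u_N(ht/\sigma)\,\phi(t).\tag{5}$$

Each factor is a characteristic function, since $(1-\rho)/(1-\rho u_N)$ is that of a geometric sum of copies of $U_N$. On compact subsets of $\mathbb C$ the $k$th factor is $1+O(\sigma^{2k})$ for large $k$. So $\phi$ and $\psi$ are characteristic functions that are analytic near zero. Geometric sums are unbounded, so both laws satisfy C2.

We call the two pairs $(\theta,F)$ and $(\theta',F')$ given by (4) and (5), with $\sigma'=\sigma$, *twins*. A pair that has a twin is *exceptional*. Every point of $\Theta$ occurs as some $\theta'$ in (4), so every parameter belongs to an exceptional pair.

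**Theorem 2.2.** *Let $(\theta,F)$ and $(\theta',F')$ be distinct elements of $\Theta\times\mathcal F$, and let $F$ satisfy C2. Then (2) holds if and only if they are twins, in one order or the other.*

**Corollary 2.1.** *Let $\theta\in\Theta$ and let $F\in\mathcal F$ satisfy C2.*

(i) *$G$ has at most two representations in $\Theta\times\mathcal F$, and it determines $a$, $\sigma$ and $q\eta$.*

(ii) *The representation is unique if $F$ has a density $f$ such that, for every $c>0$, $e^{cx}f(x)$ has a limit in $[0,\infty]$ as $x\to+\infty$.*

Part (ii) covers all symmetric log-concave densities with unbounded support, and all densities proportional to $\exp(-|x|^\alpha)$, $\alpha>0$.

## 3. Methodology and theoretical results

We observe an i.i.d. sample $X_1,\dots,X_n$ from (1), with true values $(\theta_0,F_0)\in\Theta\times\mathcal F$. We use two more conditions.

**C3.** Either $F_0$ satisfies C1, or $F_0$ satisfies C2 and $(\theta_0,F_0)$ is not exceptional.

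**C4.** Either $F_0$ has a finite mean and a positive characteristic function, or it has unbounded support and $\int e^{c|x|}dF_0(x)<\infty$ for some $c>0$.

Both hold for symmetric log-concave densities with unbounded support, and for Student laws with a finite mean.

### 3.1. Inversion formula

The series used in [4] requires a dominant weight. Symmetry gives a formula that does not. Suppose that $F$ is continuous and, changing the sign of the data if necessary, that $\eta>0$. With $\bar G=1-G$,

$$G(b+x)-\bar G(b-x)=p\{F(x+\eta)-F(x-\eta)\}.$$

Summing along an arithmetic progression gives

$$F(x)=\frac1p\sum_{k\ge0}\big\{G(a+x-2k\eta)-\bar G(a-x+2(k+1)\eta)\big\}.\tag{6}$$

### 3.2. A contrast function

As in [3, 4, 6], we exploit the fact that $\phi$ is real. If $X$ follows (1), then for all real $c$ and $t$,

$$\mathbb E\sin\{t(X-c)\}=p\sin\{(a-c)t\}\phi(t)+q\sin\{(b-c)t\}\phi(\sigma t).\tag{7}$$

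Taking $c=a$ shows that $G$ and $\theta$ determine $F$. Moreover, $\phi(\sigma t)$ can be read from (7) twice: with $c=a$ at frequency $t$, and with $c=b$ at frequency $\sigma t$. Eliminating it, we find that

$$m_\theta(X,t)=p\sin(\sigma\eta t)\sin\{t(X-a)\}+q\sin(\eta t)\sin\{\sigma t(X-b)\}\tag{8}$$

has mean zero for every $t$. Let $W$ be the standard normal law, and put

$$D_\theta(t)=\mathbb E\,m_\theta(X_1,t),\qquad K(\theta)=\int D_\theta^2\,dW.$$

**Theorem 3.1.** *Under C3, $\theta_0$ is the only zero of $K$ in $\Theta$.*

### 3.3. Estimator of the Euclidean parameter

Let $\Theta_c\subset\Theta$ be compact, with $\theta_0$ in its interior. Put $D_{n,\theta}(t)=n^{-1}\sum_im_\theta(X_i,t)$, and let $\hat\theta_n$ be a measurable minimizer of $\int D_{n,\theta}^2\,dW$ over $\Theta_c$. No smoothing is involved. A dot denotes the gradient in $\theta$.

**Theorem 3.2.** (i) *Under C3, $\hat\theta_n\to\theta_0$ almost surely.*

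(ii) *Under C3 and C4, the matrix $\mathcal I=\int\dot D_{\theta_0}\dot D_{\theta_0}^T\,dW$ is nonsingular, and*

$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}V\mathcal I^{-1}),$$

*where $V$ is the covariance matrix of $\int m_{\theta_0}(X_1,t)\dot D_{\theta_0}(t)\,dW(t)$.*

### 3.4. Estimator of the functional parameter

Choose the sign of the data so that $\hat\eta_n>0$. For $x\le0$, define $\hat F_n(x)$ by inserting $\hat\theta_n$ and the empirical c.d.f. $\hat G_n$ in (6), which becomes a finite sum. For $x>0$, put $\hat F_n(x)=1-\hat F_n(-x)$.

**Theorem 3.3.** *Assume C3 and C4, and that $F_0$ has a density bounded by $C(1+|x|)^{-\nu}$ for some $\nu>3$. Then $\|\hat F_n-F_0\|_\infty=O_P(n^{-1/2})$.*

## 4. Examples

*Finite smoothness.* In (5) take $N=3$ and $\sigma=2^{-1/m}$. Then $u_2=\cos$ and, as observed by Wintner [15],

$$\prod_{k\ge0}\cos(\sigma^kht)=\prod_{j=0}^{m-1}\frac{\sin(2\sigma^jht)}{2\sigma^jht}.$$

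Thus $\phi$ and $\psi$ are $O(|t|^{-m})$, and no fixed $m$ suffices in C1.

Both laws have full support. Indeed, one convolution factor is uniform on an interval of length $4|h|$, and another charges every point of $(2h/\sigma)\mathbb Z$. For $m\ge4$ they satisfy both regularity conditions of [4].

*Bounded support and heavy tails.* Let $\sigma^{1/\rho}<\sigma'<1$. Take i.i.d. pairs $(A_k,B_k)$, distributed as $(\sigma/\sigma',hU_N/\sigma')$ with probability $\rho$ and as $(\sigma,hU_{N-1})$ otherwise. Since $\mathbb E\log A_1<0$, the series

$$Z=\sum_{k\ge1}A_1\cdots A_{k-1}B_k$$

converges almost surely. It is a perpetuity of the kind studied by Kesten [11]. With $U_N$ independent of $Z$, the laws of $Z$ and $(\sigma Z+hU_N)/\sigma'$ are symmetric and solve (3).

If $\sigma'>\sigma$, then $Z$ is bounded. If $\sigma'<\sigma$, let $\alpha>0$ solve $\mathbb EA_1^\alpha=1$. The moments of order $r<\alpha$ are finite. Those of order $r>\alpha$ are infinite, since symmetry gives $\mathbb E|Z|^r\ge\frac12(\mathbb EA_1^r)^{k-1}\mathbb E|B_1|^r$ for all $k$. Moreover, $\alpha\to\infty$ as $\sigma'\uparrow\sigma$. So even $\sigma$ may be unidentified if C2 is relaxed to allow bounded support, or to require only a fixed number of moments.

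Outside C2 there are also failures not of the form (4). A density on $[0,3]$ that is constant on either side of one downward jump at $1$, and positive, is a mixture of the uniform laws on $[0,3]$ and $[0,1]$. It is also a mixture of those on $[1,3]$ and $[0,1]$.

*Equal against unequal scales.* Let $\phi(t)=\prod_{k\ge0}u_3(\sigma^kt)/(3-2\cos\sigma^kt)$ and $\psi(t)=\phi(\sigma t)/(3-2\cos t)$. Both laws satisfy C2. Since $\phi=u_3\psi$,

$$\tfrac34\phi(t)+\tfrac14e^{it}\phi(\sigma t)=\big(\tfrac34e^{it}+\tfrac14e^{-2it}\big)\psi(t).$$

Hence $\Theta_1$ cannot be added to $\Theta$ in Theorem 2.2.

## 5. Proofs

### 5.1. Notation and preliminary results

The letters $c$ and $C$ denote positive constants that may change from line to line. If the data follow (1) with parameters $(\theta,F)$, then (7) and (8) give, for any $\theta'$,

$$\begin{aligned}D_{\theta'}(t)={}&p'\sin(\sigma'\eta't)\big[p\sin\{(a-a')t\}\phi(t)+q\sin\{(b-a')t\}\phi(\sigma t)\big]\\&+q'\sin(\eta't)\big[p\sin\{(a-b')\sigma't\}\phi(\sigma't)+q\sin\{(b-b')\sigma't\}\phi(\sigma\sigma't)\big].\end{aligned}\tag{9}$$

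Equation (2) implies $D_{\theta'}\equiv0$, which is a linear relation between four dilates of $\phi$. The first two lemmas restrict such relations. A trigonometric polynomial is a finite linear combination of functions $e^{i\omega t}$, $\omega\in\mathbb R$.

**Lemma 5.1.** *Let $\phi$ be continuous and not identically zero on $(0,\infty)$, with $\phi(t)=O(t^{-m})$ at infinity for every $m$. Let $0<s_0<\dots<s_J$. If trigonometric polynomials $Q_j$ satisfy $\sum_jQ_j(t)\phi(s_jt)=0$ for all $t>0$, then they all vanish.*

It follows that distinct location–scale images of a nonzero Schwartz function are linearly independent. For two-scale equations this goes back to Daubechies and Lagarias [7], and other special cases are in [5]. The difficulty is that iteration divides by values of $Q_0$, along one of exponentially many paths. We control these divisors level by level, a device borrowed from the theory of greedy lattice animals [12].

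**Proof.** Suppose not. After discarding zero terms and rescaling, we may assume that $Q:=Q_0\not\equiv0$, $s_0=1$ and $\sum_j\|Q_j\|_\infty\le1$. The zeros of $Q$ are isolated, so $J\ge1$. We then have

$$\max_{j\ge1}|\phi(s_jt)|\ge|Q(t)|\,|\phi(t)|.$$

A *path* is a sequence $z_0=0,z_1,\dots,z_n$ in $\mathbb N^J$ in which each step increases one coordinate by $1$. For $z=(z(1),\dots,z(J))$ write $s^z=\prod_js_j^{z(j)}$, and put

$$Y_n(t)=\max_{\text{paths}}\sum_{k<n}\log\frac1{|Q(s^{z_k}t)|}.$$

Fix a compact interval $I\subset(0,\infty)$, with length in $(0,1]$, on which $|\phi|\ge c$. By iteration, for each $t\in I$ there is $t'\ge s_1^nt$ with $|\phi(t')|\ge ce^{-Y_n(t)}$. It is therefore enough to prove that

$$\int_IY_n(t)\,dt\le Cn.\tag{10}$$

Indeed, (10) gives for every $n$ a point $t'\ge cs_1^n$ with $|\phi(t')|\ge ce^{-Cn}$, which contradicts rapid decrease.

*Step 1: small values of $Q$.* Let $d$ be the number of frequencies of $Q$. Inverting a Vandermonde matrix gives $\max_{i<d}|Q^{(i)}(t)|\ge c$ for all $t$. Each derivative of $Q$ is bounded. So on every interval of some fixed small length, the real or the imaginary part $R$ of $Q$ satisfies $|R^{(i)}|\ge c$ throughout, for some $i<d$.

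If $i=0$, the set $\{|R|\le\varepsilon\}$ misses that interval for small $\varepsilon$. If $i\ge1$, it meets it in at most $2d$ intervals, by Rolle's theorem. Taking an $i$th finite difference shows that each has length $O(\varepsilon^{1/i})$.

Hence there is $C_0$ such that, for every integer $\ell\ge1$, the part of $S_\ell=\{|Q|\le e^{-\ell}\}$ in any unit interval is covered by $C_0$ intervals of length $\delta_\ell=e^{-\ell/d}$.

*Step 2: separated scales.* Suppose that $R_1\ge1$ and $R_{i+1}\ge R_i/\delta_\ell$. In an interval of length $y\ge1/R_i$, the set $\{t:R_it\in S_\ell\}$ is covered by intervals of length $\delta_\ell/R_i\ge1/R_{i+1}$, whose total length is at most $2C_0\delta_\ell y$. Starting from a unit interval containing $I$, induction gives

$$\big|\{t\in I:R_it\in S_\ell\text{ for }i=1,\dots,m\}\big|\le(2C_0\delta_\ell)^m.$$

*Step 3: counting.* Put $w_\ell=\lceil\ell/(d\log s_1)\rceil$, so that $s_1^{w_\ell}\ge1/\delta_\ell$. Let $H_\ell(t)$ be the largest $m$ for which there are a path and times $k_1<\dots<k_m<n$, at least $w_\ell$ apart, with $s^{z_{k_i}}t\in S_\ell$ for all $i$.

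Each coordinate of $(z_{k_1},\dots,z_{k_m})$ is nondecreasing. For $m\le n$ there are thus at most $\binom{n+m-1}{m}^J\le(2en/m)^{Jm}$ such tuples. By Step 2,

$$|\{t\in I:H_\ell(t)\ge m\}|\le\min\{1,(x_\ell/m)^{Jm}\},\qquad x_\ell=2en(2C_0\delta_\ell)^{1/J}.$$

For $m>2x_\ell$ the bound is at most $x_\ell2^{1-m}$. Summing over $m$ gives $\int_IH_\ell\le4x_\ell$.

Splitting the times into classes modulo $w_\ell$ shows that, along any path, $s^{z_k}t\in S_\ell$ for at most $w_\ell H_\ell(t)$ values of $k<n$. Since $\log(1/|Q|)\le1+\sum_{\ell\ge1}\mathbf 1_{S_\ell}$,

$$\int_IY_n\le n+4\sum_{\ell\ge1}w_\ell x_\ell\le n+Cn\sum_{\ell\ge1}\ell e^{-\ell/(dJ)}.$$

This proves (10). $\square$

**Lemma 5.2.** *Let $F$ satisfy C2. Suppose that a nonempty finite sum $\sum_jc_j\kappa_j(t)\phi(s_jt)$ vanishes identically, where the $c_j$ are nonzero reals, $s_j>0$, and the $\kappa_j$ are characteristic functions of bounded variables. Then the largest of the $s_j$ occurs at least twice.*

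**Proof.** Taking $t=0$ shows that there are at least two terms. Suppose that $s_0>s:=\max_{j\ne0}s_j$, and let $T(x)>0$ be the mass of $F$ outside $[-x,x]$. The relation is an identity between measures. Evaluating it outside $[-x,x]$ gives

$$T\{(x+C)/s_0\}\le C\,T\{(x-C)/s\}.$$

So for $1<r<s_0/s$ and all large $x$ we have $T(x)\le CT(rx)$. Then $T(r^nx)\ge C^{-n}T(x)$ for all $n$, and some moment is infinite. $\square$

**Lemma 5.3.** *Let $\phi$ be a characteristic function, $0<\sigma<1$, $\omega\neq0$ and $\xi(t)=\phi(\sigma t)/\sin(\omega t)$. Let $P,Q$ be continuous on $(0,\infty)$, with $P(t)\xi(t)=Q(t)\xi(\sigma t)$ wherever both sides are defined. If $t_0>0$, $P(t_0)=0$ and $\sin(\omega t_0)\ne0$, then $Q(\sigma^kt_0)=0$ for some $k\ge0$.*

**Proof.** Otherwise, by induction, $\xi$ has limit zero at $\sigma^kt_0$ for every $k\ge1$. But $|\xi|\ge1/2$ near the origin. $\square$

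**Lemma 5.4.** *Let $\rho,\sigma\in(0,1)$, and suppose that $\beta>1$ is not an integer. Put $\gamma=\beta-1$ and $\Lambda_k=\pi\gamma^{-1}\sigma^{-k}\mathbb Z$. Then the equation $\beta\sin t=\rho\sin\beta t$ has a root $t>0$ with $\sin t\ne0$ and $t\notin\bigcup_{k\ge1}\Lambda_k$.*

**Proof.** For real $y$, consider the function $r\mapsto\beta\sin r-\rho\sin(\beta r+y)$ on $[-\pi/2,\pi/2]$. It is negative at the left end and positive at the right end. At a zero,

$$\cos^2r=1-\rho^2\beta^{-2}\sin^2(\beta r+y)>\rho^2\cos^2(\beta r+y),$$

so its derivative is positive there. Hence it has a unique zero $r(y)$. This zero is real-analytic and $2\pi$-periodic in $y$, and it vanishes exactly when $y\in\pi\mathbb Z$.

The numbers

$$t_j=\pi j+r(\pi\gamma j),\qquad j\ge1,$$

are distinct positive roots of our equation, and $\sin t_j\ne0$ when $\gamma j\notin\mathbb Z$. Suppose that all the $t_j$ with $\gamma j\notin\mathbb Z$ lie in $\bigcup_{k\ge1}\Lambda_k$.

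*Case 1: $\beta$ is irrational.* The lattice $\Lambda_k$ contains at most $\gamma\sigma^k(n+1)$ of $t_1,\dots,t_n$. Since $\sum_k\sigma^k<\infty$, some $\Lambda_k$ contains $t_j$ for a set of indices of positive upper density. So there is $d\ge1$ such that $t_j,t_{j+d}\in\Lambda_k$ for infinitely many $j$. The differences $t_{j+d}-t_j$ are bounded and lie in $\Lambda_k$, so one value occurs infinitely often.

The points $\pi\gamma j$ are distinct modulo $2\pi$. The analytic periodic function $r(y+\pi\gamma d)-r(y)$ is therefore constant, and its mean is zero. Thus $r$ is invariant under an irrational rotation and is constant, a contradiction.

*Case 2: $\beta=N/M$ in lowest terms, with $M\ge2$.* The greatest common divisor of $N-M$ and $2M$ is $1$ or $2$, and in the second case $M$ is odd. So there is $j\ge1$ with $j(N-M)\equiv M-1\pmod{2M}$. Then $r=r(\pi\gamma j)$ solves

$$\beta\sin r=\rho\sin(\pi/M-\beta r).$$

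At $0$ the left side is the smaller. At $\pi/(2N)$ it is the larger, because $\beta\sin\{\pi/(2N)\}\ge\sin\{\pi/(2M)\}$. Hence $0<r<\pi/(2N)$.

No $\Lambda_k$ contains both $t_j$ and $2\pi M$. Otherwise $2M\gamma\sigma^k$ and $\gamma\sigma^k(j+r/\pi)$ would be integers, and so would $2M\gamma\sigma^kr/\pi$. But this number lies strictly between $0$ and $(N-M)/N<1$.

By assumption, all the terms $t_{j+2Mi}=t_j+2\pi Mi$, $i\ge0$, lie in $\bigcup_k\Lambda_k$. We select a set $\mathcal T$ of them with $\sum_{t\in\mathcal T}1/t=\infty$ and with at most one element in each $\Lambda_k$.

- If $t_j/\pi$ is irrational, take all the terms. They are pairwise incommensurable.
- Otherwise write $t_j=gu$ and $2\pi M=gv$, with coprime positive integers $u,v$. Take the terms $g(u+vi)$ with $u+vi$ prime. Their reciprocals have infinite sum by Dirichlet's theorem. A lattice containing two of them would contain $g$, hence both $t_j$ and $2\pi M$.

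Such a set cannot exist, since the least positive elements of the $\Lambda_k$ have summable reciprocals. $\square$

### 5.2. Proofs of Theorems 2.1, 2.2 and 3.1

When $\theta,\theta'\in\Theta$, the arguments below that identify $\theta'$ use only the relation $D_{\theta'}\equiv0$. This relation is equivalent to $K(\theta')=0$, so they also prove Theorem 3.1. Recall that $G$ and $\theta'$ determine $F'$.

**Proof of Theorem 2.1.** First let $\sigma,\sigma'<1$. The scales $1$ and $\sigma\sigma'$ each occur once in (9). By Lemma 5.1 their coefficients vanish, so $a=a'$ and $b=b'$. What remains is

$$\sin(\eta t)\sin(\sigma'\eta t)\{qp'\phi(\sigma t)-pq'\phi(\sigma't)\}=0.$$

The lemma now gives $\sigma=\sigma'$ and $q=q'$.

If $\sigma<1=\sigma'$, the coefficient of $\phi(t)$ in (9) must vanish, so

$$p'\sin\{(a-a')t\}+q'\sin\{(a-b')t\}\equiv0.$$

Since $p'\ne q'$, comparing suprema gives $a'=a=b'$, which is excluded. If $\sigma'<1=\sigma$, the same coefficient gives $a=a'=b$ in the same way. The case $\sigma=\sigma'=1$ is Theorem 2.1 of [4]. $\square$

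**Proof of Theorem 2.2.** Twins satisfy (2), by Section 2. Conversely, suppose that $D_{\theta'}\equiv0$ and $\theta'\ne\theta$.

*Step 1: the wide centre and the scale.* Divide (9) by $t^2$. Since $\sin(\omega t)/(\omega t)$ is the characteristic function of a uniform law, each nonzero term has the form required in Lemma 5.2. The scale $1$ occurs only in the first term, so $a=a'$. The second and third terms are then nonzero, and their scales exceed $\sigma\sigma'$. Hence $\sigma=\sigma'$.

With $\xi(t)=\phi(\sigma t)/\sin(\eta't)$, the relation becomes

$$\Big\{\frac pq\sin(\eta't)-\frac{p'}{q'}\sin(\eta t)\Big\}\xi(t)=\sin\{(\eta-\eta')\sigma t\}\,\xi(\sigma t).\tag{11}$$

Letting $t\to0$ gives $q\eta=q'\eta'$. As $\theta'\neq\theta$, the numbers $\eta$ and $\eta'$ are distinct, and they have the same sign.

*Step 2: the ratio is an integer.* After an affine change of the data, $\{\eta,\eta'\}=\{1,\beta\}$ with $\beta>1$. The expression in braces on the left of (11) is then a nonzero multiple of $\beta\sin t-\rho\sin\beta t$, where $\rho=\min(p'/p,p/p')<1$.

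At a positive root with $\sin t\ne0$ we also have $\sin\beta t\ne0$. By Lemma 5.3, every such root satisfies $\sin\{(\beta-1)\sigma^kt\}=0$ for some $k\ge1$. By Lemma 5.4, $\beta$ is an integer $N\ge2$. So $\theta$ and $\theta'$ are, in some order, the parameters (4) with $\sigma'=\sigma$.

*Step 3: the shape.* Outside a discrete set, (11) reads $\phi(\sigma t)=R(t)\phi(\sigma^2t)$, where $R$ depends only on $\theta$ and $\theta'$. Since $\phi$ is continuous and $\phi(0)=1$, iteration gives $\phi(\sigma t)=\prod_{k\ge0}R(\sigma^kt)$ outside a countable set. Thus at most one characteristic function satisfies (11).

The one that (5) attaches to $\theta$ does satisfy it, because twins satisfy (2). So $(\theta,F)$ is exceptional and $\theta'$ is the parameter of its twin. $\square$

### 5.3. Proof of Corollary 2.1

Consider two twins, and let $\tau>0$ be the unique solution of

$$\rho\sinh(Nh\tau/\sigma)=N\sinh(h\tau/\sigma).\tag{12}$$

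By (5), the Laplace transform $L$ of either shape is finite on $(-\tau,\tau)$ and extends meromorphically to $\mathbb C$. The denominator with $k=0$ has a simple zero at $\tau$, and by periodicity another zero at $\tau+2\pi i\sigma/h$. The functions $u_N$ and $u_{N-1}$ have only real zeros, so no numerator vanishes at these points. Hence $L$ has a simple pole at the first point and a pole at the second. In particular, $\tau$ is the abscissa of convergence of the Laplace transform of $G$.

(i) By Theorem 2.2, any two distinct representations are twins. They share $a$, $\sigma$ and $\mu=q\eta$, and we may take $\mu>0$. By (12), they also share the value $c$ of $(p/q)/\sinh(\eta\tau/\sigma)$. So every possible $\eta$ solves

$$\eta/\mu-1=c\sinh(\eta\tau/\sigma).$$

By strict convexity there are at most two positive solutions.

(ii) Suppose that $(\theta,F)$ is exceptional, and let $l=\lim_{x\to+\infty}e^{\tau x}f(x)$. Then $\varepsilon L(\tau-\varepsilon)\to l$ as $\varepsilon\downarrow0$. The pole at $\tau$ is simple, so $l$ is finite. For real $y\ne0$ it follows that

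$$\varepsilon L(\tau-\varepsilon+iy)=\frac{l\varepsilon}{\varepsilon-iy}+o(1)\to0.$$

This contradicts the presence of the second pole. $\square$

### 5.4. Proof of Theorem 3.2

*Consistency.* The map $\theta\mapsto m_\theta(x,\cdot)$ is continuous from $\Theta_c$ to $L^2(W)$ and has norm at most $1$. By the strong law of large numbers in separable Banach spaces, $D_{n,\theta}\to D_\theta$ in $L^2(W)$, uniformly on $\Theta_c$, almost surely. Theorem 3.1 and compactness give (i).

*Nonsingularity.* We drop the index $0$ and, by an affine change of the data, assume $\eta=1$. Under C4, $\phi$ has a continuous derivative $\phi^{(1)}$.

Suppose that $v=(v_q,v_a,v_b,v_\sigma)$ satisfies $v^T\mathcal Iv=0$, so that $v^T\dot D_\theta\equiv0$. Differentiate (9) at $\theta'=\theta$ and divide by $-t\sin t\,\sin\sigma t$. This gives

$$\begin{aligned}0={}&\frac{v_q\phi(\sigma t)}t+p\,\frac{v_ap\,\phi(t)+v_bq\cos(t)\phi(\sigma t)}{\sin t}\\&+q\sigma\,\frac{v_ap\cos(\sigma t)\phi(\sigma t)+v_bq\,\phi(\sigma^2t)}{\sin\sigma t}+v_\sigma pq\,\phi^{(1)}(\sigma t).\end{aligned}\tag{13}$$

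Multiplying by $t$ and letting $t\to0$ yields

$$v_q+pv_a+qv_b=0.\tag{14}$$

*Case 1: $\phi>0$.* Multiply (13) by $\sin t$, and let $t\to\pi$ and then $t\to2\pi$. We obtain

$$v_ap\,\phi(\pi)-v_bq\,\phi(\sigma\pi)=0,\qquad v_ap\,\phi(2\pi)+v_bq\,\phi(2\sigma\pi)=0.$$

When $\sigma=1/2$, the second limit uses the first equation, which makes the numerator over $\sin\sigma t$ vanish at $2\pi$. Positivity gives $v_a=v_b=0$, and (14) gives $v_q=0$. Since $\phi$ is not constant, $v_\sigma=0$.

*Case 2: unbounded support and an exponential moment.* Let $L$ be the Laplace transform of $F$, with abscissa of convergence $\tau\in(0,\infty]$. By analytic continuation, (13) holds for $0<t<\tau$ with $\phi,\sin,\cos$ replaced by $L,\sinh,\cosh$. We first show that $v_a=v_\sigma=0$.

Suppose that $\tau=\infty$. As the support is unbounded, $L^{(1)}(t)/L(t)\to\infty$. So $L(t)/L(\sigma t+1)$ grows faster than every exponential, while $L^{(1)}(\sigma t)\le L(\sigma t+1)$. The term in $L(t)$ would therefore dominate all the others unless $v_a=0$. The term in $L^{(1)}(\sigma t)$ would then dominate unless $v_\sigma=0$.

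Suppose that $\tau<\infty$. The Laplace transform of a positive measure cannot be continued analytically across its real abscissa of convergence ([14], Chapter II). If $v_a\ne0$, the identity expresses $L(t)$ through functions analytic near $\tau$, which is impossible. If $v_a=0\ne v_\sigma$, the identity extends to $0<t<\tau/\sigma$. In the variable $u=\sigma t$ it is a linear differential equation for $L(u)$, with constant leading coefficient. Its other coefficient and its forcing term are analytic near $\tau$. So $L$ again continues across $\tau$, which is impossible.

Thus $v_a=v_\sigma=0$, and $v_q=-qv_b$ by (14). If $v_b\ne0$, then (13) becomes

$$\Big(\frac{\sin t}t-p\cos t\Big)\xi(t)=q\sigma\,\xi(\sigma t),\qquad\xi(t)=\frac{\phi(\sigma t)}{\sin t}.$$

The factor on the left equals $p$ at $\pi$ and $-p$ at $2\pi$, so it vanishes between them. This contradicts Lemma 5.3. Hence $v=0$.

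*Limit law.* The map $\theta\mapsto m_\theta(x,\cdot)$ is continuously differentiable into $L^2(W)$, with derivative of norm at most $C(1+|x|)$. As the mean is finite, $\dot D_{n,\theta}\to\dot D_\theta$ uniformly near $\theta_0$, almost surely. For large $n$, the first-order condition gives

$$0=\int\dot D_{n,\hat\theta_n}D_{n,\hat\theta_n}\,dW=\int\dot D_{n,\hat\theta_n}D_{n,\theta_0}\,dW+\{\mathcal I+o(1)\}(\hat\theta_n-\theta_0).$$

Since $\mathbb E\int D_{n,\theta_0}^2\,dW\le1/n$, it follows that

$$\sqrt n(\hat\theta_n-\theta_0)=-\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\int m_{\theta_0}(X_i,t)\dot D_{\theta_0}(t)\,dW(t)+o_P(1).$$

The summands are bounded and centred, so the central limit theorem gives (ii). $\square$

### 5.5. Proof of Theorem 3.3

We may assume $\eta_0>0$ and $x\le0$. For $\theta$ near $\theta_0$, the two arguments in the $k$th term of (6) are at most $C-ck$ and at least $ck-C$, respectively. Also $\min\{G(z),\bar G(z)\}\le C(1+|z|)^{1-\nu}$.

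Choose $\alpha<1/2$ with $\alpha(\nu-1)>1$. By the Chibisov–O'Reilly theorem [13],

$$\sup\frac{|\hat G_n-G|}{(G\bar G)^\alpha}=O_P(n^{-1/2}).$$

Replacing $\hat G_n$ by $G$ in $\hat F_n(x)$ therefore costs $O_P(n^{-1/2})\sum_k(1+k)^{-\alpha(\nu-1)}=O_P(n^{-1/2})$, uniformly in $x\le0$.

With $G$ fixed, the $k$th term of (6) and its Lipschitz constant in $\theta$ are $O\{(1+k)^{1-\nu}\}$, uniformly in $x\le0$. So the right side of (6) is Lipschitz in $\theta$ near $\theta_0$, where it equals $F_0(x)$. Theorem 3.2 completes the proof. $\square$

## References

[1] Balabdaoui, F. and Butucea, C. (2014). On location mixtures with Pólya frequency components. *Statist. Probab. Lett.* **95** 144–149.

[2] Balabdaoui, F. and Doss, C. R. (2018). Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli* **24** 1053–1071.

[3] Bordes, L., Delmas, C. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model where one component is known. *Scand. J. Statist.* **33** 733–752.

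[4] Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

[5] Bourouihiya, A. On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity. Preprint.

[6] Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* **41** 227–239.

[7] Daubechies, I. and Lagarias, J. C. (1991). Two-scale difference equations. I. Existence and global regularity of solutions. *SIAM J. Math. Anal.* **22** 1388–1410.

[8] Hohmann, D. and Holzmann, H. (2013). Semiparametric location mixtures with distinct components. *Statistics* **47** 348–362.

[9] Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.* **33** 753–763.

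[10] Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

[11] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

[12] Martin, J. B. (2002). Linear growth for greedy lattice animals. *Stochastic Process. Appl.* **98** 43–66.

[13] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

[14] Widder, D. V. (1941). *The Laplace Transform.* Princeton Univ. Press.

[15] Wintner, A. (1935). On convergent Poisson convolutions. *Amer. J. Math.* **57** 827–838.

[16] Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statist. Sci.* **34** 391–404.
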